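# Near-Linear Inapproximability of Unrestricted Attacks against Random-Walk-based Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk-based anomaly detection (RWAD) flags the nodes of a graph that have the lowest PageRank. Lai et al. proved that hiding a set of targets from RWAD by editing edges is NP-hard. Their reductions confine the attacker to a list of permitted edits and use a restart rate that is zero or tends to zero. We prove strong inapproximability for an attacker who may edit any edge, at every fixed rational restart rate in $(0,1)$, on both directed and undirected graphs. First, the minimum number of edits needed for evasion is NP-hard to approximate within a factor $n^{1-\delta}$ on $n$-node graphs, for every $\delta>0$. Second, with a single target and a given budget, it is NP-hard to tell whether the target can become one of the $n^{\delta}$ least anomalous nodes or must remain the most anomalous one.

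**Index Terms:** PageRank; anomaly detection; graph poisoning; hardness of approximation.

## I. Introduction

A common way to find anomalies in a graph is to compute PageRank [2] and report the nodes that the walk rarely visits [3]. An adversary who can tamper with the edges may try to lift chosen nodes out of the reported set. Lai et al. [1] formalized this task as the problem PA-RWAD. They proved it NP-hard on directed graphs, with a restart rate that vanishes as the instance grows, and on undirected graphs, with restart rate zero.

These theorems leave three questions open. The first is whether hardness persists at a fixed positive restart rate. In the undirected reduction, PageRank is simply proportional to degree. The second is whether it persists when every pair of nodes may be edited. Both reductions rely on lists of permitted edits, whereas the attack algorithms of [1] have no such lists. The third is whether an attacker who overspends can avoid the difficulty.

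The last two questions are hardest in combination. An unrestricted attacker can connect the targets directly to other nodes, dismantle gadgets, or imitate a fractional solution of the encoded problem with many small edits. We show that the problem remains hard even when such an attacker overspends by an almost linear factor.

Our contributions are as follows.

- **Budget.** The cheapest successful attack is NP-hard to approximate within $n^{1-\delta}$ (Theorem 1 and Corollary 1).
- **Budget and rank together.** With a budget inflated by $n^{1/2-\delta}$, it is still NP-hard to approximate the number of nodes that the targets outrank within a factor linear in $n$. Theorem 1 gives a trade-off between the two factors.
- **One target.** At the given budget, the achievable rank of a single target has no approximation ratio at all (Theorem 2).

The main idea is to enforce the budget through the score of a target. Many targets in a dense part of the graph each lack a little PageRank. Edits inside the dense part move too little PageRank to help them all. The only adequate source is a star of constant size whose center is also a target. The center can afford just $k$ outgoing links, and exporting through the leaves instead is less efficient by a constant factor. Thus, however many edits are made, the $k$ links of the center must encode an exact cover.

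**Road Map:** Earlier work (II) ⇒ The detector (III) ⇒ The attack problem (IV) ⇒ Hardness proofs (V) ⇒ Conclusion (VI).

## II. Related Works

### A. Optimizing PageRank

Olsen [4] proved that choosing $k$ backlinks to maximize the PageRank of a node in a directed graph is W[1]-hard and has no FPTAS unless P = NP. Bojchevski and Günnemann [5] transferred this to robustness certification. The backlink problem has a constant-factor approximation [6]. Csáji, Jungers and Blondel [7] showed that optimizing one node's PageRank over optional arcs takes polynomial time, but becomes NP-hard when arcs may exclude each other. Gupta et al. [8] proved that matching prescribed PageRank values exactly, by adding arcs to a directed multigraph, is NP-complete. They also excluded constant-factor approximation of the $\ell_1$ error. These results concern scores in directed graphs, and they give no gap in the number of unrestricted edits.

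### B. Manipulating rankings

The closest work is [1]. Bergamini et al. [9] reduced exact cover to improving a node's betweenness rank by new incoming arcs, and ruled out constant-factor approximation. Qin, Wong and Oettershagen [10] ruled out constant-factor approximation of the number of admissible arcs needed to make a top-$k$ Katz ranking fair. We know of no earlier polynomial-factor hardness for unrestricted attacks on PageRank rankings.

Some of our ingredients have precedents. Lemma 1 is a standard stability argument (cf. [11]). The efficiency of stars in retaining PageRank is known from link farms [12], and an added undirected edge is known to be able to lower the PageRank of an endpoint [13]. Theorem 2 uses interference between backlinks, as Olsen [4] does. Turning a gap in score into a gap in rank by means of competitors with calibrated scores follows [1] and [9].

## III. Random-Walk-based Anomaly Detection

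### A. Scores

Graphs are unweighted and have no loops or parallel arcs. An undirected edge is a pair of opposite arcs. Let $d(v)$ be the out-degree of $v$. Put $P_{v'v}=1/d(v)$ if $v\to v'$ is an arc, and $P_{v'v}=0$ otherwise.

Fix a rational restart rate $\alpha\in(0,1)$ and let $\beta=1-\alpha$. The *score* vector $s$ is PageRank multiplied by the number of nodes $n$:
$$s=\alpha\mathbf 1+\beta Ps .$$
The anomaly score is $\mathcal A(v)=1-s(v)/n$, as in the complexity analysis of [1]. With this scaling, the scores in a component do not depend on the other components. We say that an arc leaving $v$ *carries* $\beta s(v)/d(v)$.

The matrix $R=(I-\beta P)^{-1}=\sum_{l\ge0}\beta^lP^l$ is nonnegative and block diagonal with respect to the components. It satisfies $\|Rx\|_1\le\|x\|_1/\alpha$. We write $\mathbf 1_v$ for the unit vector at $v$, and $|x|$ for the sum of the entries of a nonnegative vector $x$.

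### B. Effect of a modification

To *flip* an arc is to add it if it is absent and remove it if it is present. Starred symbols refer to the modified graph.

**Lemma 1.** Let $G$ be undirected without isolated nodes. Let $G^*$ arise by flipping arcs, $J_v$ of which have tail $v$. Define $e^v=\beta s^*(v)(P^*-P)\mathbf 1_v$.

(a) If the component of $v$ has minimum degree $\Delta$, then $s(v)/d(v)\le1/\Delta$.

(b) $\|s^*-s\|_1\le\frac2\alpha\sum_v s(v)\min\{1,J_v/d(v)\}$.

(c) $s^*=s+R\sum_ve^v$ and $\|e^v\|_1\le2J_vs^*(v)/d(v)$. Outside the $G$-component of $v$, the vector $e^v$ lists the amounts carried by the new arcs from $v$, so it is nonnegative there.

*Proof.* Let $v_0$ maximize $x(v)=s(v)/d(v)$ in its component. Then $d(v_0)x(v_0)\le\alpha+\beta d(v_0)x(v_0)$, so $x(v_0)\le1/d(v_0)$. This proves (a).

Uniform distributions on nonempty sets $X$ and $X'$ have $\ell_1$ distance $2(1-|X\cap X'|/\max\{|X|,|X'|\})$. Hence $\|(P^*-P)\mathbf 1_v\|_1\le2\min\{1,J_v/d(v)\}$. This also holds if $v$ loses all its arcs. Subtracting the two score equations gives
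$$s^*-s=\beta R^*(P^*-P)s=\beta R(P^*-P)s^* ,$$
and (b) and (c) follow. ∎

## IV. Problem Statements

### A. System and threat model

The attacker knows $G$, $\alpha$ and a set $\mathcal T$ of targets. In the *directed model*, a flip changes one arc. In the *undirected model*, it changes one edge, that is, two opposite arcs. An *attack* is any set of flips.

### B. Problem definition

The *safety* of the targets in $G^*$ is the number of nodes that are more anomalous than all of them:
$$r(G^*)=\bigl|\{v: s^*(v)<\min_{t\in\mathcal T}s^*(t)\}\bigr| .$$

**Definition 1 (PA-RWAD [1]).** Given $G$, $\mathcal T$, a threshold $\Theta$, a budget $K$, and lists $\widehat A$ and $\widehat R$ of permitted additions and removals, decide whether at most $K$ permitted flips achieve $r(G^*)\ge\Theta$.

Unless stated otherwise, we consider the *unrestricted* case, in which every flip is permitted. Hardness of this special case implies hardness of PA-RWAD. We write $\mathrm{OPT}(K)$ for the largest safety achievable with at most $K$ flips.

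## V. Complexity Analysis

Table I compares our results with those of [1].

**Table I.** Hardness of PA-RWAD.

| Result | Model | Restart rate | Flips | Hardness |
|---|---|---|---|---|
| [1, Thm. 1] | directed | tends to 0 | listed | exact solution |
| [1, Thm. 2] | undirected | 0 | listed | exact solution |
| Theorem 1 | both | any fixed | all | budget within $n^{1-\delta}$ |
| Theorem 2 | both | any fixed | all | safety within any factor, one target |

We reduce from *Restricted Exact Cover by 3-Sets*, which is NP-complete [14]. An instance has $m=3k$ elements and $m$ sets. Every set has three elements, and every element lies in three sets. The question is whether $k$ of the sets cover all elements; such a cover is necessarily exact.

Let $B$ be one third of the incidence matrix, with rows indexed by elements and columns by sets. It is doubly stochastic.

Throughout, $m$ is sufficiently large, since bounded instances can be solved directly. Implied constants depend only on $\alpha$ and the fixed exponents, never on the instance or the attack.

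### A. Two gadgets

The first gadget supplies many competitors with a prescribed score.

**Lemma 2.** Let $2\le a\le b$ be integers, and let $\theta$ be rational with $\frac{1+\beta a/b}{1+\beta}\le\theta<1$. One can construct in polynomial time an undirected graph $F(a,b,\theta)$ with $b$ *reference nodes*, $a$ *hubs*, and minimum degree at least $a$, such that:

- all reference nodes have the same score $\tau\in(\theta-1/a,\theta]$;
- all hubs have score at least $\tau+\alpha(1-\tau)$.

*Proof.* Place an $h$-regular circulant graph on the reference nodes, with $h$ even, and join every hub to every reference node. By symmetry there are two scores, $\tau$ and $\tau'$, and
$$\tau=\alpha+\frac{\beta h\tau}{a+h}+\frac{\beta a\tau'}{b},\qquad \tau'=\alpha+\frac{\beta b\tau}{a+h}.$$
Solving gives
$$\tau=\zeta(h):=\frac{1+\beta a/b}{1+\beta a/(a+h)} .$$
On $[0,\infty)$ we have $0<\zeta'<1/(2a)$. Also $\zeta(0)\le\theta<1=\zeta(b-a)$.

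Take the largest even $h\ge0$ with $\zeta(h)\le\theta$. Then $h<b-a$, so the circulant exists and $\tau'\ge\alpha+\beta\tau$. Finally, $\zeta(h+2)>\theta$ gives $\tau>\theta-1/a$. ∎

The second gadget, $H(M,M')$, encodes the instance. It has a class $U_i$ of $M$ *element nodes* for each element $i$, and a class $Y_j$ of $M'$ *set nodes* for each set $j$. The classes $U_i$ and $Y_j$ are completely joined when $i$ belongs to set $j$. There are no other edges.

**Lemma 3.** In $H(M,M')$, element nodes have degree $3M'$ and score $\frac{1+\beta M'/M}{1+\beta}$. Set nodes have degree $3M$ and score $\frac{1+\beta M/M'}{1+\beta}$.

Let a vector $w$ have totals $\omega_j$ on $Y_j$ and $\omega'_i$ on $U_i$. Then $Rw-w$ is constant on each class, and its totals $g_i$ on the classes $U_i$ satisfy
$$(I-\beta^2BB^{\mathsf T})g=\beta B\omega+\beta^2BB^{\mathsf T}\omega'. \tag{1}$$
If $\omega'=0$, its totals on the classes $Y_j$ are $Q\omega$, where $Q=\sum_{l\ge1}(\beta^2B^{\mathsf T}B)^l$.

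*Proof.* The stated scores satisfy the score equation. Nodes in one class have the same neighbors, so $Rw-w=\beta PRw$ is constant on classes. Multiplication by $P$ changes the totals $(\omega',\omega)$ to $(B\omega,B^{\mathsf T}\omega')$. Summing $\beta^lP^lw$ over $l\ge1$ gives both formulas. ∎

### B. Hardness under an inflated budget

**Theorem 1.** For every rational $\alpha\in(0,1)$ there is an integer $L=L(\alpha)\ge1$ with the following property. Fix rationals $0<\varepsilon<\gamma$ with $\gamma+\varepsilon<1$. In both models, given an undirected graph on $n$ nodes and a target set, it is NP-hard to distinguish between these cases:

- **Yes:** some attack of at most $n^{\varepsilon}$ flips achieves $r(G^*)\ge(1-\varepsilon)n$.
- **No:** every attack of at most $n^{\gamma}$ flips has $r(G^*)\le L+n^{2\gamma-1+\varepsilon}$.

*Proof.* **Parameters.** The numbers $\alpha(1+\beta l)$, for $l=0,1,\dots$, start below $1/(1+\beta)$. They increase in steps of $\alpha\beta<1-1/(1+\beta)$. We can therefore fix $L\ge1$ such that
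$$\lambda:=\alpha(1+\beta L)\in\Bigl(\frac1{1+\beta},1\Bigr).$$
Define
$$\sigma=\frac{\lambda}{1-\beta^2L/(k+L)},\qquad \varphi=\frac{\beta\sigma k}{k+L},\qquad g_0=\frac{\beta\varphi}{(1-\beta^2)m}.$$
Here $\sigma$ is the score of the center of an $L$-leaf star with $k$ additional outgoing arcs, and $\varphi$ is the total that these arcs carry. We have
$$(1-\beta^2)\sigma+\beta\varphi=\lambda. \tag{2}$$
As $m$ grows, $\sigma\to\lambda$ and $\varphi\to\beta\lambda$, and $g_0$ is of order $1/m$.

Fix an integer $c$ such that $c\gamma$ is an integer and $c\varepsilon\ge10$. Put
$$n=m^c,\qquad M=m^5n^{\gamma},\qquad a=n/m,\qquad \eta=m^{-3}.$$
Since $1-\gamma>\varepsilon$, we have $a\ge m^4M$.

**Construction.** The graph $G$ is the disjoint union of three parts.

- A star $S$ with center $t$ and $L$ leaves.
- The graph $H=H(M,M')$, where $M'$ is the largest integer such that the element score $u=\frac{1+\beta M'/M}{1+\beta}$ is at most $\sigma-1/M$.
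- The graph $F=F(a,b,\theta)$, where $\theta=u+(g_0-\eta)/M$ and $b$ is chosen so that $G$ has $n$ nodes.

The targets are $t$ and all element nodes.

By the choice of $M'$, we have $\sigma-2/M<u\le\sigma-1/M$, and $M'/M$ tends to a constant in $(0,1)$. So all degrees in $H$ are of order $M$, and the set nodes have score above $1$.

Moreover, $b\ge(1-2/m)n$, $a/b\to0$ and $\theta\to\lambda$. Lemma 2 therefore applies, and the reference score satisfies
$$u+\frac{g_0-2\eta}{M}<\tau\le u+\frac{g_0-\eta}{M}<\sigma. \tag{3}$$
The scores of the hubs and the set nodes exceed $\tau$ by $\Omega(1)$. The construction takes polynomial time.

**Effect of an arbitrary attack.** Consider any attack that flips $J\le2n^\gamma$ arcs. This covers both models, and $J/M\le2m^{-5}$.

The scores in $S$ sum to $L+1$. By Lemma 1(a) and (b), $\|s^*-s\|_1=O(1+J/M)=O(1)$. Hence $s^*(v)/d(v)$ is $O(1/M)$ on $H$ and $O(1/a)$ on $F$. Let $e=\sum_{v\notin S}e^v$ and $e^F=\sum_{v\in F}e^v$. Lemma 1(c) gives
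$$\|e\|_1,\ \|Re\|_1=O(m^{-5}),\qquad \|Re^F\|_1=O(J/a). \tag{4}$$

For $v\in S$, the entry $e(v)\ge0$ is the amount carried to $v$ from outside $S$. For $v\notin S$, let $w(v)\ge0$ be the amount carried to $v$ from $S$, and put $w=0$ on $S$. Then
$$s^*=s+Rw+Re\quad\text{outside }S. \tag{5}$$
Define $\omega$, $\omega'$ and $g$ from the restriction of $w$ to $H$, as in Lemma 3. Summing the coordinates of (1) gives
$$(1-\beta^2)|g|=\beta|\omega|+\beta^2|\omega'|. \tag{6}$$

The next lemma is the core of the reduction.

**Lemma 4.** If $s^*(v)>\tau-\eta/M$ for every target $v$, then the instance has an exact cover.

*Proof.* By (3), every target has
$$s^*(v)>u+(g_0-3\eta)/M>\sigma-\eta. \tag{7}$$

*Step 1: what the star can supply.* Write $|w|=f_t+f_\ell$, where $f_t$ is carried from $t$ and $f_\ell$ from the leaves. Let $\Lambda$ be the total score of the leaves in $G^*$, and let $\psi\ge0$ be the amount carried from leaves to leaves. The arcs leaving a node $v$ carry at most $\beta s^*(v)$ in total. So, however $S$ has been rewired,
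$$\Lambda\le\alpha L+(\beta s^*(t)-f_t)+\psi+\sum_{v\in S\setminus\{t\}}e(v),$$
$$s^*(t)\le\alpha+(\beta\Lambda-f_\ell-\psi)+e(t).$$
Substituting the first inequality into the second and dropping $-\alpha\psi$ yields
$$(1-\beta^2)s^*(t)+\beta f_t+f_\ell\le\lambda+\|e\|_1 .$$
With (2), (4) and (7), this gives
$$\beta|w|+\alpha f_\ell\le\beta\varphi+2\eta. \tag{8}$$

*Step 2: what the element classes need.* Fix an element $i$. The vector $w$ is nonzero on at most $J\le M/2$ nodes, so it vanishes on at least half of $U_i$. Among those nodes, some $v$ has $|(Re)(v)|\le2\|Re\|_1/M\le\eta/M$. By (5) and Lemma 3, this node has $s^*(v)\le u+(g_i+\eta)/M$. Comparing with (7),
$$g_i>g_0-4\eta\quad\text{for every }i. \tag{9}$$

*Step 3: the arcs from $t$ cover all elements.* By (6) and (9),
$$\beta|\omega|+\beta^2|\omega'|\ge\beta\varphi-4m\eta .$$
Subtract this from (8) and use $|w|\ge|\omega|+|\omega'|$. We obtain $\alpha\beta|\omega'|+\alpha f_\ell\le(4m+2)\eta$, so
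$$|\omega'|,\ f_\ell=O(m^{-2}). \tag{10}$$

By (6) and (8), $|g|\le\beta|w|/(1-\beta^2)\le mg_0+O(\eta)$. Together with (9), this gives $g_i=g_0+O(m^{-2})$ for every $i$. Since $BB^{\mathsf T}$ is doubly stochastic, (1) and (10) now imply
$$(B\omega)_i=\frac{(1-\beta^2)g_0}{\beta}+O(m^{-2})=\frac{\varphi}{m}+O(m^{-2}).$$

Suppose that $t$ had no arc into a class $Y_j$ whose set contains $i$. Then $(B\omega)_i\le f_\ell=O(m^{-2})$, a contradiction. Hence the sets whose classes receive an arc from $t$ cover all elements.

*Step 4: there are at most $k$ such arcs.* Suppose that $t$ has at least $k+1$ arcs leaving $S$. It has at most $L$ arcs inside $S$. By (7),
$$f_t\ge\frac{\beta(\sigma-\eta)(k+1)}{k+1+L}\ge\varphi+\frac{\beta\sigma L}{(k+L)(k+L+1)}-\eta=\varphi+\Omega(m^{-2}).$$
But (8) gives $f_t\le\varphi+O(m^{-3})$, a contradiction. So at most $k$ sets cover all elements, which proves the lemma. ∎

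**No exact cover implies the No case.** By Lemma 4, some target has score at most $\tau-\eta/M$ in $G^*$. Any node counted by $r(G^*)$ has a still smaller score.

By (4) and (5), no hub or set node has such a score. On $F$, both $w$ and $e-e^F$ are nonnegative, so $s^*\ge s+Re^F$ there. By (4), the number of reference nodes whose score falls by more than $\eta/M$ is therefore
$$O\Bigl(\frac{JM}{a\eta}\Bigr)=O(m^9n^{2\gamma-1})\le n^{2\gamma-1+\varepsilon}.$$
The only other non-targets are the $L$ leaves. Thus $r(G^*)\le L+n^{2\gamma-1+\varepsilon}$.

**An exact cover implies the Yes case.** Let $Z$ consist of one node from each of the $k$ set classes of the cover. Add the edges between $t$ and $Z$. This takes at most $2k\le n^\varepsilon$ flips in either model, and (4)–(6) apply. We have
$$s^*(t)=\alpha+\beta L\Bigl(\alpha+\frac{\beta s^*(t)}{k+L}\Bigr)+e(t),$$
so $s^*(t)\ge\sigma>\tau$. It follows that $|\omega|=|w|\ge\varphi$, and (6) gives $|g|\ge mg_0$.

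Partition $S\cup H$ into five parts: $\{t\}$, the leaves, $Z$, the other set nodes, and the element nodes. Every element node has exactly one neighbor in $Z$. Hence nodes in the same part have equally many neighbors in each part. The map $x\mapsto\alpha\mathbf 1+\beta P^*x$ therefore preserves vectors that are constant on the parts, and its fixed point is such a vector.

In particular, all $mM$ element nodes have the same score. Averaging (5) over them and using (3) and (4), this score is at least
$$u+\frac{g_0-\|Re\|_1}{M}>\tau .$$
The graph $F$ is untouched. So every target outranks every reference node, and $r(G^*)\ge b\ge(1-\varepsilon)n$. ∎

### C. Hardness for a single target

**Theorem 2.** Fix rationals $\alpha,\varepsilon\in(0,1)$. In both models, given an undirected graph on $n$ nodes, one target $t$, and a budget $K\le n^\varepsilon$, it is NP-hard to distinguish between these cases:

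- **Yes:** some attack of $K$ flips achieves $r(G^*)\ge n-n^\varepsilon$.
- **No:** after every attack of at most $K$ flips, $t$ has a strictly larger anomaly score than every other node. In particular, $r(G^*)=0$.

*Proof.* **Construction.** Put $K=k$, $M=m^3$, $N=M^5$ and $n=m^c$, where $c\ge16/\varepsilon$ is a fixed integer. Let $\theta_0=\frac{1+\beta/4}{1+\beta}$. The graph $G$ is the disjoint union of three parts.

The first part is $H=H(M,2M)$. Its set nodes have degree $D=3M$ and score $s_Y=\frac{1+\beta/2}{1+\beta}$. Its element nodes have degree $6M$ and score $\frac{1+2\beta}{1+\beta}$. Thus $s(v)/d(v)$ is larger on set nodes than on element nodes, by $\frac{\alpha}{6(1+\beta)M}$.

The second part, $C$, is a clique on $N$ nodes together with $t$, which is joined to $\nu=\lfloor N(\theta_0-\alpha)/\beta\rfloor$ of them. Since $\alpha<\theta_0<1$, all degrees in $C$ are of order $N$.

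The smallest score $x$ in the clique satisfies $x\ge\alpha+\beta x(N-1)/N$, so $x\ge1-1/(\alpha N)$. The scores in $C$ sum to $N+1$, so those of the neighbors of $t$ sum to $\nu+O(1)$. These neighbors have degree $N$, and therefore $s(t)=\theta_0+O(1/N)$.

The third part is $F=F(N,b,\theta)$, where $b$ is chosen so that $G$ has $n$ nodes, and
$$\kappa=\frac{s_Y\beta^2}{18M(D+1)^2},\qquad \Phi_0=\frac{ks_Y}{D+1}-\frac{\kappa m}{1-\beta^2},\qquad \theta=s(t)+\beta\Bigl(\Phi_0-\frac\kappa2\Bigr).$$
These are rationals computable in polynomial time, and $\kappa$ is of order $M^{-3}$. We have $b\ge n-3N\ge n-n^\varepsilon$, $N/b\to0$ and $\theta\to\theta_0$. So Lemma 2 applies, with reference score $\tau\in(\theta-1/N,\theta]$. Every node other than $t$ and the reference nodes has score at least $\theta_0+\Omega(1)$.

**The score of the target.** Consider an attack of at most $k$ flips. By Lemma 1,
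$$\|s^*-s\|_1=O(k/M),\qquad \sum_{v\in C\cup F}\|e^v\|_1=O(k/N),\qquad \sum_{v\in H}\|e^v\|_1=O(k/M). \tag{11}$$
Let $Z$ be the set of nodes of $H$ that have an arc to $t$ in $G^*$, so $|Z|\le k$. Put $f_v=s^*(v)/d^*(v)$ and $\Phi=\sum_{v\in Z}f_v$.

The entries of $P$ on $C$ are $O(1/N)$. Since $R-I=\beta PR$, the same holds for $R-I$. Lemma 1(c) and (11) give
$$s^*(t)=s(t)+\beta\Phi+O(M^{-4}). \tag{12}$$
We estimate $\Phi$ in two cases.

*Case 1: $|Z|<k$, or $Z$ contains an element node.* By (11), $f_v=s(v)/d(v)+O(k/M^2)$ for $v\in Z$. Thus
$$\Phi\le ks_Y/D-\Omega(1/M)+O(k^2/M^2).$$
On the other hand, $\Phi_0-\kappa=ks_Y/D-O(k/M^2)$. As $k^2=o(M)$, we get $\Phi\le\Phi_0-\kappa$.

*Case 2: $Z$ consists of $k$ set nodes.* The links from $Z$ to $t$ use the whole budget, so there are no other flips. Let $j(v)$ be the index of the class of $v$, and let $y_j=|Z\cap Y_j|$.

For $v'\in Z$, the restriction of $e^{v'}$ to $H$ is $-\beta f_{v'}P\mathbf 1_{v'}$. Since $\beta RP=R-I$, Lemmas 1(c) and 3 give, for $v\in Z$,
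$$(D+1)f_v=s_Y-\frac1{2M}\sum_{v'\in Z}Q_{j(v)j(v')}f_{v'}+O(k/N). \tag{13}$$
The error term accounts for the arcs leaving $t$ in the undirected model.

The entries of $Q$ are $O(1)$ and $f_{v'}=O(1/M)$, so (13) implies $f_v=s_Y/(D+1)+O(k/M^3)$. Substitute this into the right side of (13) and sum over $Z$. Using $k^3\le M$, we obtain
$$\Phi=\frac{ks_Y}{D+1}-\frac{s_Y\,y^{\mathsf T}Qy}{2M(D+1)^2}+O(M^{-4}).$$

Write $y=\frac13\mathbf 1+z$, so that $z\perp\mathbf 1$. The matrix $Q$ is symmetric and $Q\mathbf 1=\frac{\beta^2}{1-\beta^2}\mathbf 1$. Therefore
$$\Phi=\Phi_0-\frac{9\kappa}{\beta^2}\,z^{\mathsf T}Qz+O(M^{-4}). \tag{14}$$

The $i$-th entry of $3Bz$ is the number of times that $y$ covers element $i$, minus one. If $y$ is an exact cover, then $Bz=0$ and so $z^{\mathsf T}Qz=0$. Otherwise, since every term of the series for $Q$ is positive semidefinite,
$$z^{\mathsf T}Qz\ge\beta^2\|Bz\|_2^2\ge\beta^2/9 .$$

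**An exact cover implies the Yes case.** Link one node from each set class of the cover to $t$. By (12) and (14), $s^*(t)=\theta+\beta\kappa/2+O(M^{-4})>\tau$. The graph $F$ is untouched, so $r(G^*)\ge b\ge n-n^\varepsilon$.

**No exact cover implies the No case.** In both cases above, $\Phi\le\Phi_0-\kappa+O(M^{-4})$. By (12),
$$s^*(t)\le\theta-\beta\kappa/2+O(M^{-4})=\theta-\Omega(M^{-3}).$$
The vectors $e^v$ with $v\in H$ are nonnegative on $F$. By (11), every reference node therefore keeps a score of at least $\tau-O(k/N)=\theta-O(M^{-4})$. Every remaining node keeps a score of at least $\theta_0+\Omega(1)-O(k/M)$. So $t$ has strictly the smallest score. ∎

### D. Consequences for attack algorithms

**Corollary 1.** Fix a rational $\alpha\in(0,1)$ and either model. Unless P = NP, no polynomial-time algorithm does any of the following.

(a) It approximates the minimum number of flips needed to reach a given safety $\Theta$ within a factor $n^{1-\delta}$, for some fixed $\delta>0$.

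(b) It always finds an attack with at most $n^pK$ flips and safety at least $n^{-q}\,\mathrm{OPT}(K)$, for some fixed $p,q\ge0$ with $q<1$ and $2p+q<2$.

(c) It always finds an attack with at most $n^pK$ flips and safety at least $(2L/n)\,\mathrm{OPT}(K)$, for some fixed $0\le p<1/2$.

(d) For a single target, it finds an attack with at most $K$ flips and positive safety whenever one exists.

*Proof.* The safety of a given attack can be computed in polynomial time. So it suffices to show that each algorithm would separate the two cases of Theorem 1 or Theorem 2.

For (a), take $\varepsilon<\min\{\delta,1\}/3$, $\gamma=1-2\varepsilon$ and $\Theta=\lceil(1-\varepsilon)n\rceil$. In the Yes case, the algorithm reaches $\Theta$ with at most $n^{1-\delta+\varepsilon}\le n^\gamma$ flips. In the No case, this is impossible.

For (b) and (c), take $K=\lfloor n^\varepsilon\rfloor$ and a rational $\gamma\in(p+\varepsilon,p+2\varepsilon)$, with $\varepsilon$ small. The algorithm then uses at most $n^\gamma$ flips. In (b), we may assume $2\gamma-1+\varepsilon<1-q$, so $(1-\varepsilon)n^{1-q}$ exceeds the No bound for large $n$. In (c), we may assume $2\gamma-1+\varepsilon<0$. The safety is then at most $L$ in the No case, while $2L(1-\varepsilon)>L$.

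Part (d) is immediate from Theorem 2. ∎

The proof of Theorem 1 also covers two other formulations in [1].

*Fixed detection threshold.* The attack algorithms of [1] aim to minimize the number of targets whose anomaly score exceeds a given value. Set this value to $1-\tau/n$. If there is an exact cover, $n^\varepsilon$ flips clear all targets. If there is none, Lemma 4 shows that $n^\gamma$ flips leave some target flagged. So this objective has no approximation ratio, even with a budget inflated by $n^{1-\delta}$.

*Listed flips.* Permit only the links between $t$ and one fixed node of each set class. There are at most $2m\le n^\gamma$ such flips. It is therefore NP-hard to decide whether a successful attack exists at all, whatever the budget.

## VI. Conclusion

Evading RWAD is hard to approximate at every fixed rational restart rate in $(0,1)$, on directed and undirected graphs, even when the attacker may edit any edge. The minimum budget cannot be approximated within $n^{1-\delta}$, and the achievable safety of a single target cannot be approximated within any factor, unless P = NP.

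These are worst-case results about attacks on the graph, and they do not address attacks on node features. We have not shown that the minimum budget can be approximated within $n^{1+o(1)}$, so the exponent in Corollary 1(a) may not be final. Theorem 1 also uses polynomially many targets. The best approximation ratio for the budget with a single target remains open.
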